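\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\hb}{\widehat{\beta}}

\title{An integral test for the strong consistency of generalized least squares in function spaces, under kernel regressors and ARH(1) errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized least squares is studied in the linear model with functional response, operator regressors and ARH(1) errors. In finite dimension, by the theorem of Lai, Robbins and Wei, this estimator is strongly consistent as soon as its mean squared error $v_N$ tends to zero. That theorem is shown to fail in function spaces, and its exact replacement is found. Let the standardized Karhunen--Lo\`eve scores of the innovations be independent copies of $\xi$, put $m(x)=\sup_{y\ge x}y^2P(|\xi|>y)$, and let $r$ decrease to zero. The estimator is strongly consistent for all regressors with $v_N=O(r(N))$ if and only if
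\[
\int_1^\infty r(x)\,m(x)\,\frac{\log x}{x}\,dx<\infty .
\]
Otherwise it is almost surely unbounded for some uniformly bounded kernel regressors. A different exact test is derived for arbitrarily dependent scores with a given tail bound. The proofs rest on a maximal inequality, sharp for each law of $\xi$, which lies between those of Kolmogorov and of Menshov--Rademacher.

\medskip\noindent\textbf{Keywords} ARH(1) errors $\cdot$ generalized least squares $\cdot$ kernel regressors $\cdot$ orthogonal series $\cdot$ strong consistency

\noindent\textbf{Mathematics Subject Classification} 62J05 $\cdot$ 62R10 $\cdot$ 60F15 $\cdot$ 60E15
\end{abstract}

\section{Introduction}

Linear models with Hilbert-valued response and correlated errors describe curves or maps recorded over time. The autoregressive Hilbertian (ARH) processes of Bosq (2000) are the usual model for their errors. Ruiz-Medina (2016) applies generalized least squares (GLS) to functional fixed effects. Ruiz-Medina, Miranda and Espejo (2019) introduce the model studied here, whose regressors are kernel operators. They address strong consistency assuming that $N(\mathbf X^T\mathbf C^{-1}\mathbf X)^{-1}$ converges in operator norm, where $N$ is the sample size, $\mathbf X$ the design and $\mathbf C$ the error covariance. Information must then grow at least linearly in every direction. Ovalle-Mu\~noz and Ruiz-Medina (2024) carry this approach over to manifolds. For random regressors, see H\"ormann and Kidzi\'nski (2015) on Hilbertian linear models, and Han and Wellner (2019) on nonparametric least squares with heavy-tailed errors.

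In finite dimension no growth rate is needed. Write $v_N$ for the mean squared error. Anderson and Taylor (1976) show that $v_N\to0$ implies strong consistency under Gaussian errors. Lai, Robbins and Wei (1978; 1979) prove the same for all i.i.d.\ errors with finite variance, and Chen, Lai and Wei (1981) cover dependent errors. These finite-variance proofs use the fact that the number of parameters is finite. They leave open what strong consistency requires in a function space.

The increments of the GLS estimator are orthogonal, so the theory of orthogonal series gives two partial answers. If the standardized linear functionals of the errors have a bounded moment of order greater than two, then $v_N\to0$ suffices, by the inequality of M\'oricz (1976). Under second moments alone, the Menshov--Rademacher theorem gives the sufficient condition $\sum_N v_N(\log N)/N<\infty$. Examples of Menshov and Tandori show that this condition is optimal over all orthonormal systems (see Kashin and Saakyan, 1989). Paszkiewicz (2010) and Bednorz (2013) characterize the coefficients for which every orthonormal series converges. In these results the system is arbitrary. In regression it consists of linear forms in independent innovations with a fixed law, and no exact condition appears to be available.

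The present paper obtains that condition. For i.i.d.\ scores, it is an integral test in which the risk of the design and the tail of the noise enter as a product (Theorem~\ref{t2}). In particular, the Lai--Robbins--Wei theorem holds in function spaces exactly when $\int_1^\infty m(x)(\log x)x^{-1}dx<\infty$ (Corollary~\ref{c1}). This requirement lies strictly between the moment conditions $L^2\log L$ and $L^2\log^2L$. Dependence among the scores of a single curve changes the threshold, although the scores are always uncorrelated (Theorem~\ref{t3}). The exact Menshov--Rademacher theorem for the linear span of an i.i.d.\ sequence follows as well (Corollary~\ref{c2}).

The main step is Lemma~\ref{jump}, which reduces a maximal inequality for the estimator to one for the largest contribution of a single error. It combines the inequality of Hoffmann-J{\o}rgensen (1974) with a subdivision argument in the spirit of Billingsley (1968, Section 12). The chaining bound used for dependent scores is of a classical type (see Talagrand, 1990). The counterexamples use the logarithmic growth of the conjugate Dirichlet kernel, the mechanism behind Menshov's example. Here disjoint frequency bands are matched to different levels of the tail.

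Section~\ref{s2} describes the model and the tail conditions. The estimator, the maximal inequality and the consistency theorems are given in Section~\ref{s3}. The necessity of the tests is proved in Section~\ref{s4}. Section~\ref{s5} contains examples, and Section~\ref{s6} discusses the scope of the results.

\section{The model}\label{s2}

Let $H$ be a real, separable, infinite-dimensional Hilbert space. The observations are
\begin{equation}\label{model}
Y_n=X_n^1(\beta_1)+\dots+X_n^p(\beta_p)+\varepsilon_n=X_n\beta+\varepsilon_n,\qquad n\ge1,
\end{equation}
where $\beta\in H^p$ is unknown and the $X_n:H^p\to H$ are nonrandom bounded operators. The sequence $(X_n)$ is the \emph{design}. Its terms are \emph{kernel regressors} if they are Hilbert--Schmidt. The errors form the stationary process
\[
\varepsilon_n=\rho(\varepsilon_{n-1})+\delta_n=\sum_{i\ge0}\rho^i(\delta_{n-i}),\qquad n\in\mathbb Z .
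\]
The first assumption is in force throughout.

\medskip\noindent\textbf{Assumption A1.} The operator $\rho$ is bounded, and $\|\rho^k\|<1$ for some $k$. The $\delta_n$ are i.i.d., centered and square integrable, with injective covariance operator $R$.

\medskip
Let $(\phi_j)$ be an orthonormal basis with $R\phi_j=\lambda_j\phi_j$. The \emph{scores} $\xi_{nj}=\lambda_j^{-1/2}\langle\delta_n,\phi_j\rangle$ are orthonormal in $L^2=L^2(\Omega)$. For $f\in H$, put $\xi_n(f)=\sum_j\langle f,\phi_j\rangle\xi_{nj}$. Two alternative assumptions on the scores are considered.

\medskip\noindent\textbf{Assumption A2.} The scores $\xi_{0j}$, $j\ge1$, are independent.

\medskip
Under \textbf{A2}, define for $x\ge1$
\[
m(x)=\sup_j\sup_{y\ge x}y^2P(|\xi_{0j}|>y),\qquad W(x)=1+\int_1^x m(y)\frac{\log y}{y}\,dy .
\]
For the second assumption, fix a nonincreasing function $\mu$ on $[1,\infty)$ with $1/x\le\mu(x)\le1$, and put
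\[
W_\mu(x)=\Big(1+\int_1^x\sqrt{\mu(y)}\,\frac{dy}{y}\Big)^2 .
\]

\noindent\textbf{Assumption A3.} There is a constant $C_\mu$ such that $P(|\xi_0(f)|>x)\le C_\mu\,\mu(x)/x^2$ whenever $\|f\|=1$ and $x\ge1$.

\medskip
Assumption \textbf{A3} allows any dependence among the scores, and always holds with $\mu=1$. Below, $V$ stands for $W$ under \textbf{A2} and for $W_\mu$ under \textbf{A3}. The letter $r$ denotes a positive nonincreasing function on $[1,\infty)$ tending to zero.

\begin{lemma}\label{reg}
One has $1\le V(x)\le(1+\log x)^2$ and $V(x^2)\le4V(x)$. If $V$ is unbounded, define $x_s$ by $V(x_s)=64^s$, $s\ge0$. Then $x_{s+1}\ge x_s^8$, $x_s\ge\exp(8^s-1)$, and
\begin{equation}\label{cond}
\int_1^\infty r\,dV<\infty\iff\sum_s64^s\,r(x_s)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
The functions $m$ and $\mu$ are nonincreasing and at most one. This gives the first bound and, after the substitution $y=u^2$, the second. If $V$ is unbounded, it is continuous and strictly increasing, and the bounds on $x_s$ follow. The integral over $[x_s,x_{s+1}]$ lies between $63\cdot64^sr(x_{s+1})$ and $63\cdot64^sr(x_s)$.
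\end{proof}

\section{Estimation of the regression parameter}\label{s3}

Since $\mathbf C^{-1}$ is unbounded, the GLS estimator is defined through its Gauss--Markov property. Let $\mathcal G_N$ be the closure in $H^p\times L^2$ of the set of pairs
\[
\Big(\sum_{n=1}^NX_n^*a_n,\ \sum_{n=1}^N\langle a_n,\varepsilon_n\rangle\Big),\qquad a_1,\dots,a_N\in H,
\]
and let $\mathcal N_N=\{w:(0,w)\in\mathcal G_N\}$. If $(c,w)\in\mathcal G_N$, then $\langle c,\beta\rangle+w$ is, for every $\beta$, the limit of one fixed sequence of linear statistics of $Y_1,\dots,Y_N$. It is thus a linear unbiased estimator of $\langle c,\beta\rangle$. Let $w_N(c)$ be the error $w$ of least variance, which is the one orthogonal to $\mathcal N_N$.

Suppose that $w_N(e_j)$ exists for all elements of an orthonormal basis $(e_j)$ of $H^p$, and that $v_N=\sum_jE\,w_N(e_j)^2$ is finite. The \emph{GLS estimator} is then
\[
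\hb_N=\sum_j\big(\langle e_j,\beta\rangle+w_N(e_j)\big)e_j,\qquad E\|\hb_N-\beta\|^2=v_N .
\]
As $\mathcal G_N$ is closed, $w_N$ is a Hilbert--Schmidt operator on all of $H^p$, so the choice of basis is immaterial. Only designs with $v_N<\infty$ for large $N$ are considered.

\begin{remark}
This agrees with the usual formula whenever the latter is meaningful. Indeed, suppose that $b=(\mathbf X^T\mathbf C^{-1}\mathbf X)^{-1}c$ and $a=\mathbf C^{-1}\mathbf Xb\in H^N$ are defined. Then $w=\sum_n\langle a_n,\varepsilon_n\rangle$ satisfies $E[ww']=\langle b,c'\rangle$ for all $(c',w')\in\mathcal G_N$. Hence $w=w_N(c)$.
\end{remark}

\begin{lemma}\label{orth}
If $M\le N$ and $v_M<\infty$, then $E\|\hb_N-\hb_M\|^2=v_M-v_N$. Consequently, $\hb_N\to\beta$ in probability if and only if $v_N\to0$.
\end{lemma}

\begin{proof}
Since $\mathcal G_M\subset\mathcal G_N$, the difference $w_M(c)-w_N(c)$ belongs to $\mathcal N_N$, and is orthogonal to $w_N(c)$. This gives the identity. Hence $\hb_N-\beta$ converges in mean square, to a limit with second moment $\lim v_N$.
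\end{proof}

\subsection{A maximal inequality}

Let $K$ be a separable Hilbert space. A \emph{linear form} is a sum $\sum_{i,j}a_{ij}\xi_{ij}$ with nonrandom $a_{ij}\in K$ and $\sum\|a_{ij}\|^2<\infty$. The error $\hb_N-\beta$ is one. Consider $K$-valued variables $S=(S_1,\dots,S_n)$ and numbers $t_1\le\dots\le t_n$ with
\begin{equation}\label{inc}
E\|S_k-S_j\|^2\le t_k-t_j,\qquad j\le k .
\end{equation}
For an interval $J\subset\{1,\dots,n\}$ and $a\in K^n$, write
\[
|J|=t_{\max J}-t_{\min J},\qquad \|a\|_J=\max_{j,k\in J}\|a_k-a_j\| .
\]
The inequalities of L\'evy and Hoffmann-J{\o}rgensen will be used (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.7). If $Z$ is a finite sum of independent symmetric random vectors $Z_i$, then, for any continuous seminorm and any $z>0$,
\begin{align}
P(\max_i\|Z_i\|>z)&\le2P(\|Z\|>z),\label{levy}\\
P(\|Z\|>3z)&\le4P(\|Z\|>z)^2+P(\max_i\|Z_i\|>z).\label{hj}
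\end{align}

\begin{lemma}\label{jump}
Let $S=\sum_iG_i$ satisfy \eqref{inc}, where the $G_i$ are independent centered elements of $K^n$ and the series converges in mean square. Suppose that
\begin{equation}\label{one}
P\big(\sup_i\|G_i\|_J>z\big)\le\kappa|J|/z^2\qquad\text{for all intervals $J$ and all $z>0$.}
\end{equation}
Then $P(\|S\|_J>z)\le C(1+\kappa)|J|/z^2$ for all $J$ and $z$, with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Partial sums of the series inherit both hypotheses, so the sum may be assumed finite. Let $\widetilde S=S-S'$, where $S'=\sum_iG_i'$ is an independent copy. The summands of $\widetilde S$ satisfy \eqref{one} with $8\kappa$. Let $A$ be the least constant such that
\[
P(\|\widetilde S\|_J>z)\le A|J|/z^2\qquad\text{for all $J$ and $z$.}
\]
Chebyshev's inequality gives $A\le n^2<\infty$.

Fix $J$ with $|J|>0$, fix $z$, and put $x=|J|/z^2$ and $M=40000$. Divide $J$ into at most $M$ intervals $J_a$ with $|J_a|\le|J|/M$, and pick $k_a\in J_a$. Then
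\[
\|\widetilde S\|_J\le\max_{a,b}\|\widetilde S_{k_a}-\widetilde S_{k_b}\|+2\max_a\|\widetilde S\|_{J_a}.
\]
Apply Chebyshev's inequality to each pair $(a,b)$, and \eqref{hj} on each $J_a$. This yields
\[
P(\|\widetilde S\|_J>7z)\le M^2x+8\kappa x+4A^2x^2/M .
\]
If $Ax<98$, it follows that
\[
\frac{(7z)^2}{|J|}P(\|\widetilde S\|_J>7z)\le49(M^2+8\kappa)+\frac A2 .
\]
If $Ax\ge98$, the left side is at most $49/x\le A/2$. Taking the supremum over $J$ and $z$ gives $A\le98(M^2+8\kappa)$.

Finally, let $z^2\ge2|J|$. On $\{\|S\|_J>2z\}$, choose $j,k\in J$, depending on $S$, with $\|S_k-S_j\|>2z$. Given $S$, the event $\|S_k'-S_j'\|\le z$ has probability at least $1/2$. Hence $P(\|S\|_J>2z)\le2A|J|/z^2$. For $z^2<2|J|$ the required bound is trivial.
\end{proof}

\begin{theorem}\label{t1}
Under \textbf{A2} or \textbf{A3}, linear forms $S_1,\dots,S_n$ satisfying \eqref{inc} obey
\begin{equation}\label{max}
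P\Big(\max_{k\le n}\|S_k-S_1\|>z\Big)\le C\,V(n)\,\frac{t_n-t_1}{z^2},\qquad z>0 .
\end{equation}
In particular, for every design and any sample sizes $N_1<\dots<N_n$,
\begin{equation}\label{maxgls}
P\Big(\max_{k\le n}\|\hb_{N_k}-\beta\|>z\Big)\le C\,V(n)\,\frac{v_{N_1}}{z^2}.
\end{equation}
The constant is absolute under \textbf{A2}, and depends only on $C_\mu$ under \textbf{A3}.
\end{theorem}

\begin{proof}
Inequality \eqref{maxgls} follows from \eqref{max} and Lemma~\ref{orth}, with $t_k=-v_{N_k}$. By Lemma~\ref{jump}, it is enough to decompose $S$ so that \eqref{one} holds with $\kappa=CV(n)$. By homogeneity, and because $V$ is nondecreasing, one may assume that $J=\{1,\dots,n\}$, $t_1=0$ and $t_n=1$.

Put $\tau_k=\frac12(t_k+\frac{k-1}n)\in[0,1)$ and $L=\lceil\log_2(2n)\rceil$. Let $\pi_h(k)$ be the least $j$ such that $\tau_j$ and $\tau_k$ lie in the same half-open dyadic interval of length $2^{-h}$. Then $\pi_0(k)=1$ and $\pi_L(k)=k$. Let $\mathcal L_h$ be the set of pairs $(\pi_{h-1}(k),\pi_h(k))$ with distinct entries. Each dyadic interval of length $2^{1-h}$ yields at most one such pair. Therefore
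\begin{equation}\label{links}
\max_{(j,k)\in\mathcal L_h}E\|S_k-S_j\|^2\le4\cdot2^{-h},\qquad\sum_{(j,k)\in\mathcal L_h}E\|S_k-S_j\|^2\le2 .
\end{equation}
Also, $\|a\|_J\le2\sum_{h=1}^L\max_{(j,k)\in\mathcal L_h}\|a_k-a_j\|$ for every $a\in K^n$.

\smallskip\emph{Independent scores.} Enumerate all the scores as $(\xi_i)$, and let $G_i=a_i\xi_i$, where $a_i=(a_i(k))_k\in K^n$ is the coefficient of $\xi_i$ in $S$. Put
\[
u_h(i)=\max_{(j,k)\in\mathcal L_h}\|a_i(k)-a_i(j)\|,\qquad\alpha_i=\sum_{h=1}^Lu_h(i).
\]
Then $\|G_i\|_J\le2\alpha_i|\xi_i|$. By \eqref{links}, $\sum_iu_h(i)^2\le2$, and $\sum_{h>k}u_h(i)\le5\cdot2^{-k/2}$ for $k\ge0$.

For $\alpha_i>0$, let $k_i$ be the least integer with $10\cdot2^{-k_i/2}\le\alpha_i$, and let $h_i=\min(k_i,L)\ge1$. Then
\[
\alpha_i\le2\sum_{h\le h_i}u_h(i),\qquad\alpha_i\le15\cdot2^{-h_i/2}.
\]
Write $m_h=m(2^{h/2})$. If $z\ge30$, then $z/(2\alpha_i)\ge2^{h_i/2}$. The definition of $m$ and the Cauchy--Schwarz inequality give
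\[
P(2\alpha_i|\xi_i|>z)\le\frac{4\alpha_i^2m_{h_i}}{z^2}\le\frac{16}{z^2}\,h_im_{h_i}\sum_{h\le h_i}u_h(i)^2\le\frac{16}{z^2}\sum_{h=1}^L\omega_hu_h(i)^2,
\]
where $\omega_h=\max_{h\le j\le L}jm_j$. Since $(m_j)$ is nonincreasing, $\omega_h\le hm_h+\sum_{h<j\le L}m_j$. Summing over $i$,
\[
P\big(\sup_i\|G_i\|_J>z\big)\le\frac{64}{z^2}\sum_{h=1}^Lhm_h\le\frac{C\,W(2^{L/2})}{z^2}\le\frac{C'\,W(n)}{z^2}.
\]
For $z<30$, the bound is trivial if $C'\ge900$.

\smallskip\emph{Dependent scores.} Let $G_i$ be the part of $S$ which involves $\delta_i$. First consider a linear form in one innovation, $Z=\sum_l\xi_i(f_l)e_l$, with $(e_l)$ orthonormal in $K$ and $\sigma^2=E\|Z\|^2=\sum_l\|f_l\|^2$. It satisfies
\begin{equation}\label{vec}
P(\|Z\|>y\sigma)\le C\mu(\sqrt y)/y^2,\qquad y\ge1 .
\end{equation}
To see this, one may assume that the sum is finite and that $\sigma=1$. Let $f=\sum_lg_lf_l$, where the $g_l$ are independent standard normal variables, independent of $\delta_i$. Given $\delta_i$, the variable $\xi_i(f)$ is $\mathcal N(0,\|Z\|^2)$. Given $f$, \textbf{A3} applies. Hence
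\[
0.3\,P(\|Z\|>y)\le P(|\xi_i(f)|>y)\le C_\mu\frac{\mu(\sqrt y)}{y^2}E\|f\|^2+P(\|f\|>\sqrt y).
\]
Now \eqref{vec} follows from $E\|f\|^2=1$, $E\|f\|^6\le15$ and $1/y\le\mu(\sqrt y)$.

Let $T_h=\sup_i\max_{(j,k)\in\mathcal L_h}\|G_i(k)-G_i(j)\|$. By \eqref{links}, \eqref{vec} and a union bound,
\[
P(T_h>z)\le C\mu(2^{h/8})/z^2\qquad\text{for }z\ge2\cdot2^{-h/4}.
\]
For smaller $z$ this is trivial, since then $z^2\le4\mu(2^{h/8})$. Integration gives $E[T_h\mathbf 1_B]\le C\sqrt{\mu(2^{h/8})P(B)}$ for every event $B$. With $B=\{2\sum_hT_h>z\}$,
\[
zP(B)\le C\sqrt{P(B)}\sum_{h=1}^L\sqrt{\mu(2^{h/8})}\le C'\sqrt{P(B)\,W_\mu(n)} .
\]
As $\sup_i\|G_i\|_J\le2\sum_hT_h$, this proves \eqref{one}.
\end{proof}

\subsection{Strong consistency}

Call a design \emph{$r$-divergent} if its regressors are bounded in Hilbert--Schmidt norm, $v_N\le3r(N)$ for $N\ge3$, and
\[
\limsup_{N\to\infty}\|\hb_N-\beta\|=\infty\quad\text{a.s.}
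\]

\begin{theorem}\label{t2}
Assume \textbf{A2}. If
\begin{equation}\label{test}
\int_1^\infty r(x)\,m(x)\,\frac{\log x}x\,dx<\infty,
\end{equation}
then $\|\hb_N-\beta\|\to0$ a.s.\ for every design with $v_N=O(r(N))$. If \eqref{test} fails and the scores are identically distributed, then an $r$-divergent design exists, whatever $\rho$ and $R$ are.
\end{theorem}

\begin{theorem}\label{t3}
If $\int_1^\infty r\,dW_\mu<\infty$, then $\|\hb_N-\beta\|\to0$ a.s.\ for every innovation law satisfying \textbf{A3} and every design with $v_N=O(r(N))$. Otherwise, for any $\rho$ and $R$ as in \textbf{A1}, some innovation law with covariance $R$ satisfies \textbf{A3} and admits an $r$-divergent design.
\end{theorem}

\begin{proof}[Proof of sufficiency in Theorems~\ref{t2} and \ref{t3}]
Both hypotheses read $\int r\,dV<\infty$. If $V$ is bounded, letting $n\to\infty$ in \eqref{maxgls} gives
\[
P\Big(\sup_{N\ge M}\|\hb_N-\beta\|>z\Big)\le CV(\infty)v_M/z^2\to0,\qquad M\to\infty .
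\]
If $V$ is unbounded, then for each $z>0$
\[
P\Big(\max_{x_s\le N<x_{s+1}}\|\hb_N-\beta\|>z\Big)=O\big(64^{s+1}r(x_s)\big).
\]
These probabilities are summable by \eqref{cond}, and the Borel--Cantelli lemma applies.
\end{proof}

The next result decides when no rate is needed.

\begin{corollary}\label{c1}
Under \textbf{A2}, the GLS estimator is strongly consistent for every design with $v_N\to0$ if and only if
\begin{equation}\label{lrw}
\int_1^\infty m(x)\,\frac{\log x}x\,dx<\infty .
\end{equation}
It has this property for all laws satisfying \textbf{A3} if and only if $\int_1^\infty\sqrt{\mu(x)}\,dx/x<\infty$. Under either condition, $0<v_N\to0$ implies $\|\hb_N-\beta\|^2=o(v_N|\log v_N|^{1+\epsilon})$ a.s., for every $\epsilon>0$.
\end{corollary}

Both conditions say that $V$ is bounded, so their sufficiency has just been proved. The rate is the one obtained in finite dimension by Lai, Robbins and Wei (1979). It follows from the Borel--Cantelli lemma and \eqref{maxgls}, applied on $\{N:2^{-j-1}<v_N\le2^{-j}\}$ with $z^2=2^{-j}j^{1+\epsilon/2}$. All the necessity statements are proved in the next section.

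\section{Divergent designs}\label{s4}

\subsection{Orthonormal systems with large partial sums}

Put $c_0=2^{-9}$. For $x\ge1$, $0<q\le1$ and $n=\lfloor x\rfloor$, an \emph{$(x,q)$-block} is an orthonormal family $\eta_1,\dots,\eta_n$ of finite linear combinations of scores such that
\begin{equation}\label{block}
P\Big(\max_{k\le n}\frac{|\eta_1+\dots+\eta_k|}{\sqrt n}>c_0\sqrt{V(x)/q}\Big)\ge c_0\,q .
\end{equation}
Blocks are built from trigonometric polynomials. For a set $F$ of integers in $[1,n/3]$ and weights $a_\nu\in[0,1]$, let
\[
\Phi(t)=\frac1\pi\sum_{\nu\in F}\frac{a_\nu}\nu\cos2\pi\nu t,\qquad\psi_k(u)=\sqrt n\,\Big[\Phi\Big(\frac kn-u\Big)-\Phi\Big(\frac{k-1}n-u\Big)\Big],\quad1\le k\le n .
\]
For $c\in\mathbb R^n$, let $f_c=\sqrt n\,c_k$ on $((k-1)/n,k/n]$, so that $\|f_c\|_{L^2(0,1)}=\|c\|$.

\begin{lemma}\label{trig}
(i) The function $\sum_kc_k\psi_k$ is a trigonometric polynomial with frequencies in $\pm F$. Its coefficient at such a frequency $\nu$ has modulus $a_{|\nu|}|\widehat f_c(\nu)|$.

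(ii) For every $u$, $\max_kn^{-1/2}|\psi_1(u)+\dots+\psi_k(u)|\ge\Phi(0)/4$.
\end{lemma}

\begin{proof}
One has $\sum_kc_k\psi_k(u)=\int_0^1f_c(t)\Phi'(t-u)\,dt$ and $\Phi'(t)=-2\sum_Fa_\nu\sin2\pi\nu t$, which gives (i). The normalized partial sums in (ii) equal $\Phi(k/n-u)-\Phi(-u)$. The $n$ numbers $\Phi(k/n-u)$ have mean zero. One of them is at least $\Phi(0)/2$, because some $k/n-u$ lies within $1/(2n)$ of an integer and $\nu\le n/3$. So two of them differ by at least $\Phi(0)/2$.
\end{proof}

\begin{lemma}\label{ind}
Let the scores be i.i.d. There is an absolute constant $C_0$ such that, if $W(x)\ge C_0$ and $1/W(x)\le q\le1$, an $(x,q)$-block can be formed from any infinite set of scores.
\end{lemma}

\begin{proof}
Let $\xi$ have the law of a score. Put $z=\sqrt{W(x)/q}$, so that $\sqrt{C_0}\le z\le W(x)$, and put $d_l=2^{2^l}$. Only the indices $l\ge1$ with $z^2\le d_l\le n/3$ are used. For them the intervals $[d_l,d_{l+1}]$ cover $[z^4,n/3]$, and $W(d_{l+1})-W(d_l)\le4^lm(d_l)$. For large $C_0$ one has $n/3\ge\sqrt x$, and Lemma~\ref{reg} gives
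\begin{equation}\label{mass}
\sum_l4^lm(d_l)\ge W(n/3)-W(z^4)\ge\frac{W(x)}4-(1+4\log W(x))^2\ge\frac{W(x)}8 .
\end{equation}
Choose $y_l\ge d_l$ with $y_l^2P(|\xi|>y_l)\ge m(d_l)/2$, and let $M_l=\lfloor(2^ly_l/z)^2\rfloor$. Then $M_l>2d_l$. Let $\Phi_l$ and $\psi_{l,k}$ correspond to the band $F_l=(d_{l-1},d_l]$, with $a_\nu=1$. This band consists of $2^{l-1}$ dyadic ranges, so $\Phi_l(0)\ge2^l/(4\pi)>2^l/16$.

With distinct scores $\xi^{(l,i)}$, define
\[
\eta_k^0=\sum_l\sum_{i=1}^{M_l}M_l^{-1/2}\,\psi_{l,k}(i/M_l)\,\xi^{(l,i)} .
\]
Averaging over the points $i/M_l$ integrates exactly every trigonometric polynomial of degree less than $M_l$. By Lemma~\ref{trig}(i), since the bands are disjoint,
\[
E\Big(\sum_kc_k\eta_k^0\Big)^2=\sum_l\sum_{|\nu|\in F_l}|\widehat f_c(\nu)|^2\le\|c\|^2 .
\]
Thus the covariance matrix $\Gamma$ of $\eta^0$ satisfies $\Gamma\le I$. If $\zeta$ is a vector of $n$ further scores, $\eta=\eta^0+(I-\Gamma)^{1/2}\zeta$ is orthonormal.

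Let $S=(n^{-1/2}\sum_{j\le k}\eta_j)_{k\le n}$, and let $S'$ be an independent copy. By Lemma~\ref{trig}(ii), the coefficient of $\xi^{(l,i)}$ in $S$ has maximum norm greater than $2^l/(64\sqrt{M_l})\ge z/(64y_l)$. As $y_l\ge4$, an independent copy $\xi'$ of $\xi$ satisfies $P(|\xi-\xi'|>y_l/2)\ge P(|\xi|>y_l)/2$. By \eqref{mass}, the expected number of summands of $S-S'$ with maximum norm above $z/128$ is therefore at least
\[
\frac12\sum_lM_lP(|\xi|>y_l)\ge\frac1{8z^2}\sum_l4^lm(d_l)\ge\frac q{64}.
\]
By independence, such a summand occurs with probability at least $1-e^{-q/64}\ge q/128$. Then \eqref{levy} gives $P(\|S-S'\|_\infty>z/128)\ge q/256$. Hence $P(\|S\|_\infty>z/256)\ge q/512$.
\end{proof}

\begin{remark}
With $q=1$, Lemma~\ref{ind} shows that the best constant in \eqref{max} is at least $c_0^3W(n)$ for $n+1$ linear forms, once $W(n)\ge C_0$. So the order $W(n)$ is exact for each law of i.i.d.\ scores.
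\end{remark}

\begin{lemma}\label{dep}
Let $V=W_\mu$ be unbounded, and let $64^{-s}\le q_s\le1$ for $s$ in a set of integers $s\ge3$. Let the $I_s\subset\mathbb N$ be disjoint sets of $n_s=\lfloor x_s\rfloor$ indices. There is an innovation law with covariance $R$, satisfying \textbf{A3} with $C_\mu=53$, for which each $(\xi_{0j})_{j\in I_s}$ is an $(x_s,q_s)$-block.
\end{lemma}

\begin{proof}
Let $\Phi_s$ and $\psi_{s,k}$ correspond to $n=n_s$, to the band $F_s=(x_{s-1},n_s/3]$, and to $a_\nu=\sqrt{\mu(6\nu)}$. These bands are disjoint. Comparison with an integral gives
\[
\pi\Phi_s(0)\ge\int_{12x_{s-1}}^{x_s}\sqrt{\mu(y)}\,\frac{dy}y\ge8^s-8^{s-1}-\log12,
\]
so $\Phi_s(0)\ge8^s/4$. Let $U,U'$ be independent and uniform on $(0,1)$, and put
\[
\eta^0_{s,k}=q_s^{-1/2}\mathbf 1\{U'\le q_s\}\,\psi_{s,k}(U).
\]
By Lemma~\ref{trig}(i), the vectors $\eta_s^0$ are centered and mutually uncorrelated, with covariance matrices $\Gamma_s\le I$. Add independent $\mathcal N(0,I-\Gamma_s)$ vectors to them, and take the results as the scores indexed by $I_s$. Let all other scores be independent standard normal variables, and set $\delta_0=\sum_j\sqrt{\lambda_j}\,\xi_{0j}\phi_j$.

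On $\{U'\le q_s\}$, some normalized partial sum of $\eta_s^0$ has modulus at least $q_s^{-1/2}8^s/16$, by Lemma~\ref{trig}(ii). With conditional probability at least $1/2$, the Gaussian part does not decrease this modulus. This proves \eqref{block}.

It suffices to check \textbf{A3} when $f$ is a finite combination of the $\phi_j$, with $\|f\|=1$. Then $\xi_0(f)$ is the sum of a centered Gaussian variable of variance at most one and of
\[
\sum_{\nu\ne0}b_\nu\sqrt{\mu(6|\nu|)}\,\chi_\nu\,e^{2\pi i\nu U},\qquad\sum_\nu|b_\nu|^2\le1 ,
\]
where $\chi_\nu=q_s^{-1/2}\mathbf 1\{U'\le q_s\}$ for $|\nu|\in F_s$, and only such $\nu$ occur. Here $E\chi_\nu^2=1$ and $\chi_\nu^2\le64^s\le x_{s-1}\le|\nu|$. By the Cauchy--Schwarz inequality, the terms with $|\nu|\le y/6$ add up to at most $y/3$ in modulus. The sum of the other terms has second moment at most $\mu(y)$. With $g$ standard normal,
\[
y^2P(|\xi_0(f)|>y)\le9\mu(y)+27E|g|^3/y\le53\mu(y),\qquad y\ge1 .\qedhere
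\]
\end{proof}

\subsection{Construction of the kernel regressors}

\begin{proof}[Proof of necessity in Theorems~\ref{t2} and \ref{t3}]
Suppose that $\int r\,dV=\infty$. Then $V$ is unbounded.

\smallskip\emph{Step 1: scales.} Put $n_s=\lfloor x_s\rfloor$ and $\sigma_s^2=r(x_{s+1})-r(x_{s+2})$. Since $\sum_{j\ge s}\sigma_j^2=r(x_{s+1})$, \eqref{cond} gives $\sum_s64^s\sigma_s^2=\infty$. This series still diverges on
\[
\mathcal S=\{s\ge3:\ 64^s\ge C_0,\ 64^s\sigma_s^2\ge2^{-s}\}.
\]
Choose $b_s\to\infty$, with $1\le b_s\le s$, so slowly that the numbers $q_s=\min(1,64^s\sigma_s^2/b_s^2)$ satisfy $\sum_{\mathcal S}q_s=\infty$. For $s\in\mathcal S$ one has $q_s\ge64^{-s}$, so Lemma~\ref{ind} or Lemma~\ref{dep} provides $(x_s,q_s)$-blocks. Moreover,
\begin{equation}\label{large}
\sigma_s\sqrt{V(x_s)/q_s}\ge b_s .
\end{equation}

Identify $H^p$ isometrically with $\bigoplus_{s\in\mathcal S}\mathbb R^{n_s}$, and write $\beta=(\beta^{(s)})$. Let $u_s=n_s^{-1/2}(1,\dots,1)$. Let $B_s$ act as multiplication by $\sigma_s$ on $u_s$, and by $\sigma_sn_s^{-1/2}$ on its orthogonal complement in $\mathbb R^{n_s}$. Then $\operatorname{tr}B_s^2\le2\sigma_s^2$. The coordinates $\theta_{s,k}=(B_s^{-1}\beta^{(s)})_k$ are bounded linear functionals of $\beta$.

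\smallskip\emph{Step 2: the design.} Set $X_1=0$ and $X_n=\rho X_{n-1}+D_n$. The data are then equivalent to $Y_1=\varepsilon_1$ and
\[
Y_n-\rho Y_{n-1}=D_n\beta+\delta_n,\qquad n\ge2 .
\]
To \emph{measure} functionals $\ell_\alpha$ at time $n$ means to take $D_n\beta=\sum_\alpha\ell_\alpha(\beta)R^{1/2}f_\alpha$, where the $f_\alpha$ are orthonormal finite combinations of the $\phi_j$. One then observes
\[
y_\alpha=\langle Y_n-\rho Y_{n-1},R^{-1/2}f_\alpha\rangle=\ell_\alpha(\beta)+\xi_n(f_\alpha).
\]
At time 2, measure every $\theta_{s,k}$. Then run one round for each $s\in\mathcal S$, in increasing order:
\begin{enumerate}
\item[(a)] At a single time, measure $\theta_{s,1},\dots,\theta_{s,n_s}$, with errors $\eta_{s,1},\dots,\eta_{s,n_s}$ forming an $(x_s,q_s)$-block.
\item[(b)] At the next $n_s$ times, measure $\theta_{s,1},\dots,\theta_{s,n_s}$ again, one at a time.
\item[(c)] At one more time, measure all $g_s\theta_{j,k}$ with $j\le s$, where $g_s$ is a large constant.
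\end{enumerate}
Outside (a), the $f_\alpha$ are distinct eigenvectors $\phi_j$. Since $\lambda_j\to0$, their indices can be taken so large that $D_n$ has Hilbert--Schmidt norm at most one. The same holds in (a), because both lemmas allow each block to use only scores of arbitrarily large index. The Hilbert--Schmidt norm of $X_n$ is then at most $\sum_i\|\rho^i\|$.

\smallskip\emph{Step 3: the estimator.} Fix a coordinate $\theta$, and let $y_\alpha=\gamma_\alpha\theta+\zeta_\alpha$ be its measurements up to time $N$. Let $b\in H^p$ have this coordinate equal to one and all others zero. The variable $w=\sum\gamma_\alpha\zeta_\alpha$ is uncorrelated with $\varepsilon_1$, and
\[
E[w\langle a,\delta_n\rangle]=\langle D_nb,a\rangle=\langle b,D_n^*a\rangle,\qquad a\in H,\ 2\le n\le N .
\]
Hence $E[ww']=\langle b,c'\rangle$ for all $(c',w')\in\mathcal G_N$, and $w$ is orthogonal to $\mathcal N_N$. The GLS estimator of $\theta$ is therefore the weighted mean $\sum\gamma_\alpha y_\alpha/\sum\gamma_\alpha^2$.

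From time 2 on, these means are uncorrelated, with variances at most one. So $\beta^{(j)}$ contributes at most $2\sigma_j^2$ to $v_N$, and at most $2\sigma_j^2/g_s^2$ once a round $s\ge j$ is complete. If the constants in (c) are large enough, the blocks of all earlier rounds contribute at most $r(x_{s+1})$ during round $s$. That round ends by time $2+\sum_{j\le s}(x_j+2)\le x_{s+1}$. Throughout the round,
\[
v_N\le r(x_{s+1})+2\sum_{j\ge s}\sigma_j^2=3r(x_{s+1})\le3r(N).
\]

\smallskip\emph{Step 4: divergence.} Let $N_s$ be the time of (a) in round $s$. After $k$ steps of (b), the estimators of $\theta_{s,1},\dots,\theta_{s,k}$ have changed from means of two measurements to means of three. Thus
\[
\big\langle u_s,\hb^{(s)}_{N_s+k}-\hb^{(s)}_{N_s}\big\rangle=-\frac{\sigma_s}{6\sqrt{n_s}}\sum_{i\le k}\eta_{s,i}+Z_{s,k},
\]
where $(Z_{s,k})_k$ is independent of $\delta_{N_s}$ and $EZ_{s,k}^2\le\sigma_s^2$. Let $k_s$ be the first index maximizing $|\sum_{i\le k}\eta_{s,i}|$. It is a function of $\delta_{N_s}$, so $\sum_sEZ_{s,k_s}^2\le\sum_s\sigma_s^2<\infty$, and $Z_{s,k_s}\to0$ a.s.

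By \eqref{block} and \eqref{large}, the first term at $k=k_s$ exceeds $c_0b_s/6$ in modulus with probability at least $c_0q_s$. These events are independent, and $\sum_{\mathcal S}q_s=\infty$. Almost surely infinitely many of them occur, and then $(\hb_N)$ is unbounded.
\end{proof}

\begin{proof}[Proof of necessity in Corollary~\ref{c1}]
If $V$ is unbounded, $r=1/V$ satisfies $\int r\,dV=\infty$. This settles the case \textbf{A3} and the case of i.i.d.\ scores.

For general independent scores, modify Lemma~\ref{ind} as follows. Choose $j_l$ and $y_l\ge d_l$ with $y_l^2P(|\xi_{0j_l}|>y_l)\ge m(d_l)/2$, and let the $\xi^{(l,i)}$ be the scores of index $j_l$ at $M_l$ different times. The rest of that proof is unchanged. It gives blocks $\eta_{s,k}=\sum_n\xi_n(f_{k,n})$ involving finitely many times. Let (a) occupy those times, with $D_n\beta=\sum_k\theta_{s,k}R^{1/2}f_{k,n}$. At its end, the variables $\theta_{s,k}+\eta_{s,k}$ have been observed. The weighted-mean formula holds whenever no stage (a) is incomplete, and $v_N\to0$ by monotonicity. Step 4 applies, with $N_s$ the last time of (a) and with the innovations of (a) in place of $\delta_{N_s}$.
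\end{proof}

The same lemmas settle the corresponding question for orthogonal series.

\begin{corollary}\label{c2}
Let $(\xi_j)$ be i.i.d.\ with mean zero and variance one, and define $W$ from their law. For every orthonormal system $(\eta_n)$ in their closed linear span, $\sum c_n\eta_n$ converges a.s.\ whenever $\sum c_n^2W(n)<\infty$. If $W$ is unbounded, it cannot be replaced by a nonnegative sequence $W'(n)=o(W(n))$. In particular, $\sum c_n^2<\infty$ always suffices if and only if \eqref{lrw} holds.
\end{corollary}

\begin{proof}
The function $r(x)=\sum_{n\ge x}c_n^2$ satisfies $\int r\,dW\le\sum c_n^2W(n)$. By \eqref{max}, the proof of sufficiency in Theorem~\ref{t2} applies to the remainders of the series.

Conversely, concatenate $(n_s,1)$-blocks built on disjoint sets of variables, and use the constant coefficient $(n_sW(n_s))^{-1/2}$ on the $s$th block. If the integers $n_s$ grow fast enough,
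\[
\sum_nc_n^2W'(n)\le\sum_s\max_{k\le2n_s}W'(k)/W(n_s)<\infty .
\]
By \eqref{block} and independence, almost surely infinitely many blocks have a partial sum exceeding $c_0$ in modulus.
\end{proof}

\section{Examples}\label{s5}

In the first two examples the scores are independent copies of $\xi$.

\medskip\noindent\textbf{Example 1 (moment conditions).} One has $x^2P(|\xi|>x)\le m(x)\le E[\xi^2\mathbf 1\{|\xi|>x\}]$. By Fubini's theorem,
\[
E[\xi^2\log^2(e+|\xi|)]<\infty\ \Longrightarrow\ \eqref{lrw}\ \Longrightarrow\ E[\xi^2\log(e+|\xi|)]<\infty .
\]
The second implication is an equivalence when $x^2P(|\xi|>x)$ is eventually nonincreasing. In the first, $\log^2$ cannot be replaced by any $\ell(x)=o(\log^2x)$. To see this, let $\xi$ be symmetric with $P(|\xi|=y_j)=(y_j\log y_j)^{-2}$, for a rapidly increasing sequence $(y_j)$. Place the remaining mass on a bounded set, so that the variance is one. Then $E[\xi^2\ell(|\xi|)]<\infty$, while each interval $[\sqrt{y_j},y_j]$ contributes at least $3/8$ to the integral in \eqref{lrw}.

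\medskip\noindent\textbf{Example 2 (design against noise).} Let $P(|\xi|>x)\asymp x^{-2}(\log x)^{-a}$, where $a>1$, and let $b>0$. All designs with $v_N=O((\log N)^{-b})$ give a strongly consistent estimator if and only if $a+b>2$. The Menshov--Rademacher theorem would require $b>2$.

\medskip\noindent\textbf{Example 3 (dependence within a curve).} Consider tails of order $x^{-2}(\log x)^{-2}(\log\log x)^{-a}$. For i.i.d.\ scores with such tails, $v_N\to0$ always implies strong consistency if and only if $a>1$. For arbitrarily dependent scores, this bound on all standardized projections guarantees the same conclusion if and only if $a>2$.

\section{Final comments}\label{s6}

For the model of Ruiz-Medina, Miranda and Espejo (2019), the strong consistency of GLS is governed by the decay of its risk together with the tails of the innovations. The autocorrelation operator enters only through $v_N$. It need not be compact or self-adjoint, and no spacing of eigenvalues is involved. The tests are exact for the class of all designs with a given risk bound. They do not assert that each design in a failing class diverges. For dependent scores, exactness also refers to the class of all laws with a given tail bound.

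The sufficient conditions do not require the covariance to be correctly specified. Suppose that the estimator is computed from a fixed working covariance, which dominates a positive multiple of the true one uniformly in $N$. Its errors and increments then satisfy the bounds used above, up to a constant, with the nominal risk in place of $v_N$. Weights estimated from the data, and regressors depending on past responses, are not covered, since the estimator is then no longer a linear form in the innovations.

\end{document}
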